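# Online Recommendations for Agents with Adaptive Preferences: The Largest Target Set at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bandit recommendation problem of Agarwal and Brown. An agent picks from menus of $k$ out of $n$ items, according to unknown preferences that depend on a discounted memory of past picks. Rewards are adversarial, and regret is measured against a *target set* of item distributions. For memory horizons $H=T^c$ with $0<c<1$, we determine how large this set can be. To every smooth preference model we associate a convex set, EARD, of distributions that can be sustained *on average over time* from any initial memory. One algorithm, which does not know the model, obtains regret $o(T)$ against all of EARD and $\tilde O(\sqrt T+H)$ against every compact subset of its interior. Beyond an infinitesimal relaxation of EARD, regret is linear even for a known model and constant rewards, and for generic models the relaxation gains arbitrarily little. The rate $\sqrt T+H$ is optimal, and its exponential dependence on $n$ is unavoidable. For scale-bounded preferences we obtain the same optimal rate against the smoothed simplex in polynomial time, where the previous bound was never below $T^{3/4}$.

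## 1 Introduction

A recommender that serves the same user many times helps to form the tastes it must later satisfy. Before asking how quickly it can learn, one therefore has to ask which patterns of consumption it can bring about at all.

Agarwal and Brown (2022, 2024) cast this as regret minimization against a target set of item distributions. For general smooth preferences their target is EIRD, the set of distributions that can be induced in a single round from *every* memory. One unfavorable memory, even an easily avoided one, can make this set small. For *scale-bounded* preferences they compete with nearly the whole simplex, with regret $\tilde O(T^{1-c/2}+T^{(1+c)/2})$. They also prove an NP-hardness result for larger targets, and suggest that a distribution is out of reach unless it can be induced while it is itself the agent's memory. This leaves two basic questions. What is the largest feasible target set? How much regret does the slowness of memory add?

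We answer both. The natural target set consists of time averages of consumption schedules, which may cycle through memories where the agent could never be held. Its best reward can exceed that of every stationary distribution by an arbitrarily large factor.

The cost of memory turns out to be *additive*. Changing schedules takes about $H$ rounds, so one would expect the regret $\sqrt{TH}$ of a bandit algorithm that makes $T/H$ decisions. However, the recommender can also make small adjustments instantly. The reward sequences that make slow decisions costly are the ones on which these adjustments earn a profit. Balancing the two effects gives $\sqrt T+H$.

### 1.1 Setting

In each of $T$ rounds we display $k$ of the $n$ items. The agent picks one with probability proportional to its score, and we observe the pick and its reward. Scores are unknown Lipschitz functions of an exponentially weighted average of earlier picks. The rewards are arbitrary, but fixed before play begins.

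### 1.2 Our Results

In Section 2 we define the set EARD of *everywhere asymptotically realizable distributions*, along with its relaxation $\mathrm{EARD}^+$. The table shows the dependence of regret on $T$ when $H=T^c$.

| Preferences | Target set | Regret |
|---|---|---|
| Smooth | Compact subset of the interior of EARD | $\tilde O(T^{\max(1/2,c)})$, optimal |
| Smooth | All of EARD | $o(T)$ |
| Smooth | Any set not contained in $\mathrm{EARD}^+$ | $\Omega(T)$ |
| Smooth, scale-bounded | Smoothed simplex | $\tilde O(T^{\max(1/2,c)})$, optimal, in polynomial time |

In Section 3 we prove the general upper bound. It needs no reset, no contraction of the preference dynamics, and no memory at which the agent can be held still.

In Section 4 we specialize to scale-bounded preferences and improve the earlier exponent for every $c\in(0,1)$. At $c=1/2$, for example, regret falls from $T^{3/4}$ to $\sqrt T$.

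In Section 5 we give the lower bounds and show that EARD and $\mathrm{EARD}^+$ are generically arbitrarily close.

Some cases remain open. We do not classify the sets lying between EARD and $\mathrm{EARD}^+$ when these differ. On the boundary of EARD we prove only $o(T)$ regret, so the earlier bound for EIRD, which is polynomial in $n$, is not superseded. Constant and uniform memory are outside our scope.

### 1.3 Related Work

**Adaptive preferences.** We use the model and the menu time lemma of Agarwal and Brown (2024). Brown, Papadimitriou and Roughgarden (2024) treat convex target sets on which the dynamics are *locally controllable*. For known dynamics their bound grows as the square root of $T$ divided by the speed of the state, which here is at least $\sqrt{TH}$. They show that a form of local controllability is necessary for convex losses. Our results show that it is unnecessary for linear rewards. Ye, Wang and Wang (2026) compete with the optimal average reward in a parametric choice model with fixed rewards. They obtain $\sqrt T$ regret, up to planning error, when choices affect preferences weakly enough.

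**Bandits with state.** Treating cycles as arms goes back to Arora, Dekel and Tewari (2012), for deterministic MDPs with adversarial rewards. In that generality regret $T^{2/3}$ is necessary (Dekel et al., 2014). In online optimization with memory, a function of the memory length multiplies $\sqrt T$ (Anava, Hazan and Mannor, 2015). Our use of reward trends is related in spirit to prediction without loss (Kapralov and Panigrahy, 2011).

**Long-run optimal control.** Sets of time averages, their approximation by periodic trajectories, and the distinction between exact and approximate reachability are classical for known systems (Colonius and Kliemann, 1989; Gaitsgory, 1992; Grüne, 1998). Our definitions adapt these notions.

**Other tools.** We use online gradient ascent (Zinkevich, 2003), exploration of unvisited states in the manner of Kearns and Singh (2002), post-stratification (Holt and Smith, 1979), and a coupling of the kind used for chains with complete connections (Doeblin and Fortet, 1937).

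## 2 Preliminaries

Let $\Delta$ be the simplex on $n$ items and $\mathbf u$ its center. Let $E=\{a:\sum_i a_i=0\}$, and let $\Pi$ be the orthogonal projection onto $E$. Norms are Euclidean unless marked, and interiors are relative to $\mathbf u+E$. The letter $C$ denotes a sufficiently large absolute constant, which may vary between occurrences.

### 2.1 Interaction Model

Fix $2\le k<n$. A model $M(v)=(f_1(v),\dots,f_n(v))$ is *$(\lambda,L)$-smooth* if each $f_i:\Delta\to[\lambda,1]$ is $L$-Lipschitz in $\ell_1$. For a menu $K$ and scores $F$, let $p(K,F)$ be the distribution on $K$ proportional to $F$.

In round $t$ we show $K_t$, the agent picks $i_t\sim p(K_t,M(v_t))$, and we receive $r_t(i_t)$, where $r_t\in[0,1]^n$. The memory starts at an arbitrary $v_1\in\Delta$ and evolves as
$$v_{t+1}=\gamma v_t+(1-\gamma)e_{i_t},\qquad H=1/(1-\gamma).\tag{1}$$
We know $n,k,\lambda,L,\gamma$ and $T$. With $R=\sum_t r_t$, the regret against $S\subseteq\Delta$ is
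$$\sup_{x\in S}\langle R,x\rangle-\mathbb E\sum_t r_t(i_t).$$

Agarwal and Brown also use a normalized update, with step size $(1-\gamma)/(1-\gamma^t)$. After $CH\log T$ rounds this differs from (1) by an arbitrarily small inverse polynomial in $T$. Our upper bounds therefore apply to it after an initial wait. Our lower bounds are stated for (1).

### 2.2 Realizable Distributions

Let $\mathrm{IRD}(F)$ be the convex hull of the vectors $p(K,F)$, and let $\mathrm{EIRD}=\bigcap_v\mathrm{IRD}(M(v))$.

**Lemma 1** (Agarwal and Brown, 2024). *A point $x\in\Delta$ lies in $\mathrm{IRD}(F)$ if and only if every menu time $\mu_i=k(x_i/F_i)/\sum_j(x_j/F_j)$ is at most $1$. A menu distribution inducing $x$ can then be computed in polynomial time.*

Put $d(F,F')=\max_K\|p(K,F)-p(K,F')\|$. The *depth* of $x\in\mathbf u+E$ is its signed distance to the boundary of $\mathrm{IRD}(F)$:
$$\mathrm{dep}(x,F)=\min_{r\in E,\ \|r\|=1}\ \max_K\ \langle r,p(K,F)-x\rangle .$$
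Depth is concave and 1-Lipschitz in $x$, and 1-Lipschitz in $F$ with respect to $d$.

We fix $n$ *probe menus*: the $k$-subsets of $[k+1]$, and $[k-1]\cup\{i\}$ for each $i>k+1$. Let $P(F)$ be the matrix whose columns are their choice distributions. It is a diagonal rescaling of their incidence matrix, which is block triangular with diagonal blocks $\mathbf{11}^\top-\mathrm{Id}$ and $\mathrm{Id}$. Thus $\Lambda=(n(1+L)/\lambda)^C\ge400nk/\lambda$ satisfies, for all $F\in[\lambda,1]^n$,
$$\begin{gathered}\|P(F)^{-1}\|\le\Lambda/n,\qquad d(M(v),M(v'))\le\Lambda\|v-v'\|,\\ \mathrm{KL}\big(p(K,M(v))\,\|\,p(K,M(v'))\big)\le\Lambda^2\|v-v'\|^2.\end{gathered}\tag{2}$$

### 2.3 Asymptotically Realizable Distributions

When time is measured in units of $H$ rounds, (1) approximates the equation $\dot w=x-w$, where $x$ is the choice distribution.

**Definition 1** (EARD). For real $\epsilon$, an *$\epsilon$-schedule from $v$* is a measurable map $x:[0,\tau]\to\Delta$ for which the solution of $\dot w=x-w$, $w(0)=v$, satisfies $\mathrm{dep}(x(t),M(w(t)))\ge\epsilon$ almost everywhere. With $\sup\emptyset=-\infty$, let
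$$\mathrm{val}_\epsilon(r)=\sup_{\tau>0}\ \inf_{v\in\Delta}\ \sup_{\epsilon\text{-schedules from }v}\ \frac1\tau\int_0^\tau\langle r,x(t)\rangle\,dt,$$
$$\mathrm{EARD}_\epsilon=\{x\in\Delta:\ \langle r,x\rangle\le\mathrm{val}_\epsilon(r)\text{ for all }r\}.$$
We set $\mathrm{EARD}=\mathrm{EARD}_0$, $\ \mathrm{EARD}^+=\bigcap_{\epsilon>0}\mathrm{EARD}_{-\epsilon}$, and $\mathrm{val}^+=\inf_{\epsilon>0}\mathrm{val}_{-\epsilon}$.

When finite, $\mathrm{val}_\epsilon$ is positively homogeneous and 1-Lipschitz, and $\mathrm{val}_\epsilon(r+a\mathbf 1)=\mathrm{val}_\epsilon(r)+a$. By concatenation, every memory has arbitrarily long $\epsilon$-schedules with average reward at least $\mathrm{val}_\epsilon(r)-o(1)$. Constant schedules show that $\mathrm{EIRD}\subseteq\mathrm{EARD}$.

**Lemma 2.** *As $\epsilon\downarrow0$, $\mathrm{val}_\epsilon\to\mathrm{val}_0$ uniformly on bounded sets. Hence every compact subset of the interior of EARD lies in $\mathrm{EARD}_\epsilon$ for some $\epsilon>0$.*

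EARD can extend far beyond the distributions that are realizable from themselves.

**Lemma 3.** *Let $k=3$, let $\lambda$ be sufficiently small, and let $n\ge k/\lambda$. There is a $(\lambda,1/\lambda)$-smooth model in which every $x\in\mathrm{IRD}(M(x))$ has $x_1<2\lambda$, while some $x\in\mathrm{EARD}$ has $x_1\ge1/7$.*

Both lemmas are proved in Appendix B.

## 3 Targeting EARD for Agents with Long Memory Horizons

Fix $\epsilon\in(0,1]$ and assume
$$H\ge(\Lambda/\epsilon)^C\log^2T,\tag{3}$$
where this constant is chosen after those in the algorithm. Set
$$\rho=\epsilon/\Lambda^4,\quad \delta=\rho/\Lambda^2,\quad \ell=\lfloor\delta H\rfloor,\quad \ell_0=\lfloor\delta\ell/16\rfloor,\quad \alpha=1-\gamma^\ell .$$
Then $\delta/4\le\ell/(2H)\le\alpha\le\delta$. A *window* is a period of $\ell$ rounds, during which memory moves by at most $2\delta$.

### 3.1 Steering the Memory Vector

A *move* is a pair of *nodes* $w,w'\in\Delta$. Its *label* is $x=w+(w'-w)/\alpha$, the choice distribution that carries $w$ to $w'$ in one window. It is an *$\epsilon$-move* if $\mathrm{dep}(x,M(w))\ge\epsilon$. A *loop* is a closed walk of $\epsilon$-moves.

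Suppose $\mathrm{dep}(x,F)\ge\epsilon/2$, and let $a\in E$ have norm at most $\epsilon/\Lambda^2$. Any larger $a$ is scaled down to this norm. The menu distribution $z(x,F,a)$ has two branches.

- It shows probe $h$ with probability $\pi_h=\epsilon/(8n)+(P(F)^{-1}a)_h\ge\epsilon/(16n)$.
- With the remaining probability $1-\epsilon/8$, it uses Lemma 1 to induce $(x-\frac\epsilon8P(F)\mathbf u)/(1-\frac\epsilon8)$. This point is within $\epsilon/2$ of $x$.

Under scores $F$, the resulting choice distribution is exactly $x+a$. After a round we set $\hat g=\Pi P(F)^{-\top}e_h\,r_t(i_t)/\pi_h$ if the first branch showed probe $h$, and $\hat g=0$ otherwise.

A move with label $x$ is executed in one of two modes.

- **Quiet mode** ignores rewards. It uses a stored estimate $F_w$ of $M(w)$, starts the window with $a_0=0$, and plays $z(x,F_w,a_s)$. It updates $a_{s+1}=a_s-\theta(e_{i_s}-x)$, where $\theta=G/\ell$ and $G=C\Lambda^3\delta^{-1}\log T$.
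- **Active mode** follows rewards. On activation, and at the start of each later window, it forms a fresh estimate $F$ by Lemma 4 (Appendix A). For the rest of the window it plays $z(x,F,a_s)$. Here $a_s$ follows projected gradient ascent on $\{a\in E:\|a\|\le\rho\}$, with gradients $\hat g_s$ and step size $\ell^{-1/2}$.

### 3.2 A Bandit Algorithm over Loops

Suppose we have $J$ loops of $m$ moves each, all based at $w_0$. Let $\bar x_j$ be the average label of loop $j$. We write $\mathcal P$ for any factor bounded by $(Jm\Lambda\epsilon^{-1}\log T)^C$.

Time is divided as follows.

- The *tail* consists of $m_1=\lceil C\delta^{-1}\log^2T\rceil$ copies of loop 1.
- A *run of type $j$* consists of $\lceil m_1/\delta\rceil$ copies of loop $j$, followed by the tail. Every run lasts the same number $D\le\mathcal P\ell$ of rounds.
- A *block* consists of $2N$ runs of one type, where $N=\lceil C\Lambda\epsilon^{-1}\log T\rceil$.

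To score a block, take its $N$ odd-numbered runs and a position $s\in[D]$. Let $t_1,\dots,t_N$ be the corresponding rounds, and put
$$\Psi_s=\sum_{h=1}^N r_{t_h}(i_{t_h})-\frac Nn\sum_{i=1}^n\operatorname{mean}\{r_{t_h}(i):\ i_{t_h}=i\},$$
where an empty mean is zero. The score $Z$ is $\sum_s\Psi_s$ plus the same sum for the even-numbered runs. It estimates the reward in excess of that of $\mathbf u$, without using the choice probabilities.

> **Algorithm 1 (Loop Bandit).** Let $q=\Lambda^{-2}$ and $\kappa=\min\{T^{-1/2},(nH)^{-1}\}$. The step size $\eta=\kappa/\mathcal P$ is specified in Appendix A.3.
>
> 1. Traverse every loop quietly. On first reaching a node $w$, pause to estimate and store $F_w$.
> 2. Draw $\Phi$ uniformly from $\{0,\dots,D-1\}$. Traverse loop 1 quietly $\lceil D/\ell_0\rceil$ times, inserting $\Phi$ arbitrary rounds in total, at most $\ell_0$ before each window.
> 3. Play a quiet block of type 1, numbered 0. Let $p_1,p_2$ be uniform on $[J]$, and let $c_1,c_2,\dots$ be independent Bernoulli($q$) variables. Call block $b$ *protected* if $c_b=1$ or $c_{b+1}=1$.
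> 4. For $b=1,2,\dots$, draw $j_b\sim p_b$ and play a block of that type.
>    - If the block is protected, set the mode to quiet and keep it so throughout the block.
>    - Otherwise, carry over the current mode. For each window $W$, draw $\Theta_W$ uniformly from $[0,1/\kappa]$. In quiet mode, switch to active as soon as the sum of the vectors $\hat g$ in $W$ has norm at least $\Theta_W$.
>    - Let $\tilde g_b=c_bZ_b\,e_{j_b}/(q\,p_b(j_b))$. Obtain $p_{b+2}$ by projecting $p_b+\eta\tilde g_b$ onto the distributions with all entries at least $\delta/J$.

**Theorem 1.** *Assume (3) and $\|v_1-w_0\|\le\delta/2$. Algorithm 1 runs in time $\mathcal PT$ and satisfies*
$$\mathbb E\sum_t r_t(i_t)\ \ge\ \max_j\langle R,\bar x_j\rangle-\rho\|\Pi R\|-\mathcal P\,(\sqrt T+H).$$

*Proof sketch.* For an interval of rounds $I$, define its *trend*
$$V(I)=\max_{\text{intervals }I'\subseteq I}\Big\|\sum_{t\in I'}\Pi r_t\Big\|.$$
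The tails make quiet runs almost independent, so the scores are almost unbiased. Choosing among loops then costs $2/\eta+\eta\mathcal P\,(T+\sum_WV(W)^2)$. The sum over windows can be of order $TH$, which on its own would give regret $\sqrt{TH}$.

However, window $W$ triggers active mode with probability about $\kappa V(W)$, and then earns an extra reward of about $\rho V(W)$. This cancels the sum when $\eta\ll\kappa$. Active mode disturbs the memory, and the disturbance is costly when we return to quiet mode. Because that return happens at a rare random time, the accumulated profit covers this cost too. The full proof is in Appendix A. ∎

### 3.3 Targeting EARD

It remains to find suitable loops. In this subsection all parameters of Section 3.1 are computed with $\epsilon/4$ in place of $\epsilon$.

> **Algorithm 2 (Targeting EARD).** Fix an $\alpha\delta$-net of $\Delta$ with $Q\le(3/(\alpha\delta))^n$ nodes.
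>
> 1. Wait $\lceil H\log(8/\delta)\rceil$ rounds, after which the memory is known to within $\delta/4$. Start at the nearest node.
> 2. On first reaching a node $w$, estimate $F_w$. Add each edge $(w,w')$ whose label $x$ has $\mathrm{dep}(x,F_w)\ge\epsilon/2$. While an unvisited node is reachable, walk quietly to the nearest one.
> 3. Walk to a node $w_0$ in a strongly connected component with no outgoing edges. If the component has no cycle, play arbitrarily from then on. Otherwise let $m$ be the least multiple of its period exceeding $8Q^2/\delta$.
> 4. For each $r$ in a $\delta$-net of the unit sphere of $E$, find a closed walk at $w_0$ of length $m$ maximizing $\langle r,\bar x\rangle$. Run Algorithm 1 on these loops.

**Theorem 2** (Main Theorem). *Assume (3). For every $(\lambda,L)$-smooth model, initial memory and reward sequence, Algorithm 2 satisfies*
$$\mathbb E\sum_t r_t(i_t)\ \ge\ \mathrm{val}_\epsilon(R)-(\Lambda/\epsilon)^{Cn}(\sqrt T+H)\log^CT.$$
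*In particular, the last term bounds its regret against $\mathrm{EARD}_\epsilon$.*

The proof, in Appendix B, shifts an $\epsilon$-schedule slightly toward higher reward and rounds it to a walk. The shift absorbs the term $\rho\|\Pi R\|$ in Theorem 1. As a result, the accuracy to which the model must be learned does not depend on $T$.

Taking $\epsilon=1/\log T$ and applying Lemma 2 gives the following.

**Corollary 1.** *Let $H=T^c$ with $0<c<1$. For every fixed smooth model, one algorithm obtains regret $o(T)$ against EARD and, simultaneously, regret $\tilde O(T^{\max(1/2,c)})$ against every compact subset of its interior.*

## 4 Optimal Regret for Scale-Bounded Preferences

Let $g_i(v)=(1-\lambda)v_i+\lambda$. A model is *$(\sigma,\lambda)$-scale-bounded* if $g_i/\sigma\le f_i\le\sigma g_i$ for all $i$. The *smoothed simplex* is $\Delta^\phi=(1-\phi)\Delta+\phi\mathbf u$. The hypotheses on the model below, and the value of $\phi$, are those of Agarwal and Brown (2024).

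**Theorem 3.** *Let $M$ be $(\sigma,\lambda)$-scale-bounded and $(\lambda/\sigma,L)$-smooth, with $\sigma^2\le n/(2k)$ and $\phi=4k\lambda\sigma^2\le1$. If $H\ge\mathrm{poly}(n,L,1/\lambda)\log^2T$, a polynomial-time algorithm obtains regret*
$$\mathrm{poly}(n,L,1/\lambda,\log T)\,(\sqrt T+H)$$
*against $\Delta^\phi$. Moreover, $\Delta^\phi$ lies in the interior of EARD.*

No search is needed here, because $n$ explicit loops suffice, one for each item. Unlike the earlier bound, ours depends polynomially on $1/\lambda$. The proof is in Appendix B.

## 5 On the Impossibility of Larger Targets and Faster Rates

Our first barrier holds for a known model, constant rewards and unlimited computation.

**Theorem 4.** *Assume (3) and let $r\in[0,1]^n$. There is an initial memory from which every algorithm earns at most $T\,\mathrm{val}_{-\epsilon}(r)+2$ in expectation when $r_t\equiv r$. Hence, for $H=T^c$, every target set not contained in $\mathrm{EARD}^+$ forces regret $\Omega(T)$.*

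The gap between Theorems 2 and 4 can be removed by perturbing the model. For $n\ge4$, let $\mathcal M$ be the space of Lipschitz models with scores in $(k/n,1)$, under the supremum norm. The floor $k/n$ is the one assumed in prior work for EIRD.

**Theorem 5.** *For every $\beta>0$, there is an open dense set of models in $\mathcal M$ on which $\mathrm{val}^+(r)-\mathrm{val}_0(r)<\beta$ for all unit vectors $r$.*

Finally, each feature of the rate is necessary.

**Theorem 6.**

*(a) Any target set containing points $x\ne x'$ forces regret $\Omega(\|x-x'\|\sqrt T)$.*

*(b) For the known scale-bounded model $f_i=g_i$, with $n\ge2k$ and $\lambda\le1/(16k)$, the set $\Delta^\phi$ forces regret at least $\min\{T,\lfloor H/(4n)\rfloor\}/12$.*

*(c) For $k=2$, large $n$ and some $\epsilon=\Omega(1/n)$, every algorithm has regret $\Omega(\min\{T,2^{\Omega(n)}H\})$ against $\mathrm{EARD}_\epsilon$ on some $(1/2,10)$-smooth model.*

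These theorems are proved in Appendix C.

## Appendix A. Analysis for Loop Bandit

We may assume that $H$ and the factors $\mathcal P$ below are at most $T$, since otherwise Theorem 1 is trivial. All quantities whose expectations we take are then bounded by a fixed power of $T$. We call an error *negligible* if increasing the constants makes it smaller than any prescribed inverse power of $T$. Such errors contribute $O(1)$ in total.

### A.1 A Single Window

**Lemma 4.** *Starting at any memory $v$, in $n_0=(\Lambda/\delta)^C\log T\le\ell_0$ rounds one can find $F\in[\lambda,1]^n$ with $d(F,M(v))\le\delta$, except with negligible probability.*

*Proof.* Show each probe equally often. Every item shares a probe with item 1. The choice probabilities within a probe are at least $\lambda/k$, and they drift by at most $2\Lambda n_0/H$. By Azuma's inequality and (3), ratios of counts give every $f_i(v)/f_1(v)$ to relative error $\delta/\Lambda$. Rescale so that the largest estimate is 1, and raise any estimate below $\lambda$ to $\lambda$. ∎

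Index the rounds of a window by $s=0,\dots,\ell-1$. Let $y(v,a)$ be the true choice distribution under $z(x,F,a)$ at memory $v$. Its entries are at least $\epsilon/\Lambda$. The matrix $A(v)=P(M(v))P(F)^{-1}$ maps $E$ to $E$. For $\|a\|,\|a'\|\le\epsilon/\Lambda^2$, the construction and (2) give
$$\begin{gathered}\|y(v,a)-x-a\|\le d(F,M(v)),\qquad \|y(v,a)-y(v',a)\|\le\Lambda\|v-v'\|,\\ y(v,a)-y(v,a')=A(v)(a-a'),\qquad \mathbb E\,\hat g=\Pi A(v)^\top\Pi r,\qquad \|\hat g\|\le\Lambda^2/\epsilon,\\ \|A(v)-\mathrm{Id}\|\le\Lambda\,d(F,M(v)),\qquad\|A(v)-A(v')\|\le\Lambda^2\|v-v'\|.\end{gathered}\tag{4}$$
For vectors $h_s\in E$, summation by parts gives
$$\Big|\sum_{s\in I}\langle r_s,h_s\rangle\Big|\le V(I)\Big(\max_{s\in I}\|h_s\|+\sum_{s,s+1\in I}\|h_{s+1}-h_s\|\Big).\tag{5}$$

Write $y_s$ for the conditional choice distribution and $\xi_s=e_{i_s}-y_s$. Let $\nu=C\sqrt{n\theta\log T}$, with this constant fixed before the one in $G$. By (3), $\theta<1$ and $\nu\le\delta$. Call a window *good* if the following hold.

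- Any estimate made in it is as accurate as Lemma 4 promises.
- Throughout its quiet part, $\|\theta\sum_{u<s}(1-\theta)^{s-1-u}\xi_u\|\le\nu$.
- On every subinterval, $\|H^{-1}\sum\gamma^{\ell-1-s}\xi_s\|\le\alpha\delta$.
- On every subinterval, the sums of $\hat g_s$, and of $\langle\hat g_s,a_s\rangle$ in active rounds, are within $C\Lambda^3\epsilon^{-1}\sqrt{\ell\log T}$ of the sums of their conditional means.

By Azuma's inequality, each window is good except with negligible probability, whatever the past. A *noiseless* quiet execution, in which $y_s$ replaces $e_{i_s}$ in both updates, also counts as good.

All remaining noise terms will be bounded by $\omega=(\Lambda\epsilon^{-1}\log T)^C\sqrt\ell$. In the next three lemmas, $(w,w')$ is an $\epsilon$-move with label $x$, and $d(F_w,M(w))\le2\Lambda\delta$.

**Lemma 5** (Quiet Windows). *Consider good quiet executions starting within $\zeta\in[\delta,2\rho]$ of $w$.*

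*(a) We have $\|v_\ell-w'\|\le(1-\alpha)\|v_0-w\|+\alpha\delta/4$ and $\|y_s-x\|\le11\Lambda\zeta$.*

*(b) Any two such executions satisfy*
$$\|v_\ell-v'_\ell\|\le(1-\alpha/2)\|v_0-v_0'\|+16\alpha\nu/G,\qquad \|y_s-y'_s\|\le4\Lambda\|v_0-v'_0\|+6\nu.$$

*(c) On every subinterval $I$, $\ |\sum_I\langle r_s,y_s-x\rangle|\le25\Lambda\zeta V(I)+\omega$.*

*Proof.* Throughout the window, $d(F_w,M(v_s))\le5\Lambda\zeta$, and so $\|A(v_s)-\mathrm{Id}\|\le1/4$. The update can be written as
$$a_{s+1}=(1-\theta)a_s-\theta(y_s-x-a_s)-\theta\xi_s.\tag{6}$$
Unrolling it and using (4) shows inductively that $\|a_s\|\le5\Lambda\zeta+\nu\le\epsilon/\Lambda^2$. Thus $a_s$ is never scaled down, and $\|y_s-x\|\le11\Lambda\zeta$. Next,
$$v_\ell-w'=(1-\alpha)(v_0-w)+H^{-1}\sum_{s<\ell}\gamma^{\ell-1-s}(e_{i_s}-x).\tag{7}$$
The partial sums of $e_{i_s}-x$ equal $-a_s/\theta$. Summation by parts bounds the last term by $2\max\|a_s\|/(\theta H)\le4\alpha/G\le\alpha\delta/4$. This proves (a).

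For (b), let $\hat a=\max\|a_s-a_s'\|$ and $\hat v=\max\|v_s-v'_s\|$. Subtracting the two copies of (6) gives $\hat a\le\hat a/4+\Lambda\hat v+2\nu$. The same summation by parts gives
$$\|v_s-v_s'\|\le\gamma^s\|v_0-v_0'\|+4\alpha\hat a/G.$$
Since $G\ge16\Lambda$, we obtain $\hat a\le2\Lambda\|v_0-v'_0\|+4\nu$. Substitute this in the last display and in $\|y_s-y'_s\|\le\frac54\hat a+\Lambda\hat v$.

For (c), replace the execution by the noiseless one with the same start. By (b), this changes the sum by at most $6\nu\sqrt n\,\ell\le\omega$. In the noiseless execution, $y_{s+1}-y_s$ is within $2\Lambda/H$ of $-\theta A(v_s)(y_s-x)$. Hence
$$\|y_{s+1}-x\|\le(1-3\theta/4)\|y_s-x\|+2\Lambda/H.$$
As $\|y_0-x\|\le5\Lambda\zeta$, summing gives $\theta\sum\|y_s-x\|\le\frac{28}3\Lambda\zeta$. Therefore $\sum\|y_{s+1}-y_s\|\le14\Lambda\zeta$, and (5) applies. ∎

Pausing for $\ell_0$ arbitrary rounds moves the memory by at most $\alpha\delta/4$. By (a), a quiet walk with one such pause before each window therefore keeps arriving within $\delta/2$ of its nodes. Estimates taken on arrival satisfy $d(F_w,M(w))\le2\Lambda\delta$. This justifies steps 1 and 2 of Algorithm 1, as well as the walks in Algorithm 2.

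**Lemma 6** (Active Windows). *Suppose a good window starts within $2\rho$ of $w$, and its active rounds form a final interval $I$. Then it ends within $2\rho$ of $w'$, and*
$$\sum_I\langle r_s,y_s-x\rangle\ge(\rho-15\Lambda\delta)V(I)-\omega.$$

*Proof.* The fresh estimate has $d(F,M(v_s))\le3\Lambda\delta$ throughout the window, and $\mathrm{dep}(x,F)\ge\epsilon/2$. In (7), the quiet rounds and the estimation rounds each contribute at most $\alpha\delta/4$. The other rounds contribute at most $\alpha(\rho+3\Lambda\delta+\delta)$. The total is at most $2\alpha\rho$, proving the first claim.

For the second claim, discard the estimation rounds at a cost of $O(\sqrt n\,n_0)$. Split the rest of $I$ into three intervals, with the middle one attaining the trend. Let $a^*$ have norm $\rho$ and point along $\sum\Pi r_s$ on the middle interval, and let $a^*=0$ on the other two.

Gradient ascent with step size $\ell^{-1/2}$ has regret $O(\Lambda^4\epsilon^{-2}\sqrt\ell)$ on every interval. By (4) and goodness, our sum is therefore at least $\sum\langle r_s,y(v_s,a^*)-x\rangle-\omega/2$.

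On each piece, $y(v_s,a^*)-x-a^*$ has norm at most $3\Lambda\delta$ and total variation at most $2\Lambda\delta$. Applying (5) three times finishes the proof. ∎

**Lemma 7** (Triggering). *Suppose a good window $W$ in an unprotected block starts in quiet mode within $2\rho$ of $w$, and put $V=V(W)$. A switch can occur only if $\Theta_W\le2V+\omega$. If $\Theta_W\le V/5-\omega$, a switch occurs and the remaining interval $I$ has $V(I)\ge V/5-\omega$.*

*Proof.* Let $R_s=\sum_{u<s}\Pi r_u$. Before the switch, $A(v_s)-\mathrm{Id}$ has norm at most $10\Lambda^2\rho$ and total variation at most $2\Lambda^2\delta$. By (4), (5) and goodness,
$$\Big\|\sum_{u<s}\hat g_u-R_s\Big\|\le V/100+\omega.$$
This gives the first claim.

For the second, note that $\max_s\|R_s\|\ge V/2$. The switch occurs no later than the first $s$ with $\|R_s\|\ge V/4$. At that $s$ we have $\|R_s\|\le V/4+\sqrt n$, so $V(I)\ge V/4-\sqrt n$. ∎

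### A.2 Independence of Runs

Fix the stored estimates. By Lemmas 5 and 6, except with negligible probability every window starts within $2\rho$ of its node.

Let $\mathcal L_j$ be the law of the picks in a quiet run of type $j$ that follows a quiet tail begun exactly at $w_0$. Let $\bar y^j_s$ be its marginal at position $s$.

**Lemma 8** (Forgetting). *If the tail begins anywhere within $2\rho$ of $w_0$, the law of the following run is negligibly far from $\mathcal L_j$ in total variation.*

*Proof.* Quiet mode depends only on the picks in the current window. Along a common sequence of picks, memories started at $v$ and $v'$ differ by $\gamma^s(v-v')$ after $s$ rounds. By (2), the chain rule and Pinsker's inequality, the laws of the two entire futures are at distance at most
$$\Lambda\sqrt H\,\|v-v'\|.\tag{8}$$

Divide the tail into $C\log T$ stages, each with at least $C\delta^{-1}\log T$ windows. Let $B_i$ consist of the memories within $40\nu/G$ of the noiseless execution from $w_0$ at the end of stage $i$. By Lemma 5(a), $B_i$ lies within $\delta$ of the corresponding node. By Lemma 5(b), a good stage $i$ begun within $2\rho$ of its node ends in $B_i$.

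For $v,v'\in B_i$, the square of (8) is $O(\Lambda^2n\log T/(G\delta))$. Our choice of $G$ makes this at most $1/4$.

Fix an event determined by the following run. Let $o_i$ be the oscillation over $B_i$ of its probability, viewed as a function of the memory at the end of stage $i$. From any two points of $B_i$, we can couple the next stage so that all picks agree with probability at least $1/2$.

If they agree, the final memories are negligibly close, and by (8) so are the two probabilities of the event. If they disagree, both memories still lie in $B_{i+1}$, except with negligible probability. Thus $o_i\le o_{i+1}/2$ up to a negligible term, and $o_1$ is negligible. ∎

Let $s(t)$ be the position of round $t$ in its run, and put
$$\Gamma_b(j)=\sum_{t\in\text{block }b}\langle r_t,\bar y^j_{s(t)}-\mathbf u\rangle .$$

**Lemma 9** (Scores). *Suppose blocks $b-1$ and $b$ are played quietly from a memory within $2\rho$ of $w_0$, and block $b$ has type $j$. Up to negligible errors, the expected reward of block $b$ is $\sum_t\langle r_t,\bar y^j_{s(t)}\rangle$, and*
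$$\mathbb EZ_b=\Gamma_b(j),\qquad \mathbb EZ_b^2\le\mathcal P\sum_{W\subseteq\text{block }b}(V(W)^2+\ell).$$

*Proof.* Runs of the same parity are separated by a tail. Applying Lemma 8 repeatedly, we may treat the $N$ runs of either parity as independent draws from $\mathcal L_j$. This gives the expected reward.

At a given position, the $N$ picks are then independent and identically distributed. Every item appears, except with probability $n(1-\epsilon/\Lambda)^N$. Given its size, the set of runs that pick item $i$ is uniformly distributed. Since the rewards are fixed in advance, the mean in $\Psi_s$ has expectation $N^{-1}\sum_hr_{t_h}(i)$. Summing gives $\mathbb EZ_b$.

By Lemma 5(c) and $\|x-\mathbf u\|\le1$, each parity contributes at most $\sum_W(2V(W)+2\omega)$ to $|\mathbb EZ_b|$.

For the variance, give each independent run its own preceding tail, and reveal the runs together, one position at a time. By Lemma 5(b), good runs stay within $40\nu/G$ of the noiseless execution at window boundaries. Their conditional choice distributions thus stay within $16\nu$ of a deterministic sequence.

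Since $|\Psi_s|\le N$, the conditional mean of $\Psi_s$ is within $16N^2\sqrt n\,\nu$ of a constant. Separating the martingale part gives
$$\operatorname{Var}\sum_s\Psi_s\le2DN^2+2(16DN^2\sqrt n\,\nu)^2+1\le\mathcal P\ell,$$
because $D\le\mathcal P\ell$ and $\nu^2\le\mathcal P/\ell$. ∎

### A.3 Proof of Theorem 1

Condition on the stored estimates and on $\Phi$. Steps 1–3 and the last incomplete block take at most $\mathcal PH$ rounds, which we discard. The sums below run over complete blocks $b\ge1$ and their windows.

For each $b$, define a *reference process* on blocks $b-1$ and $b$. It copies the real process until the first active round, and then continues quietly with fresh randomness. It has the law of quiet play, so Lemma 9 applies to it. In block $b$ it starts every window within $\delta$ of the node, except with negligible probability.

**Choosing among loops.** The vector $p_b$ is determined by the end of block $b-2$, and the coin $c_b$ is independent of everything up to that time. When $c_b=1$, blocks $b-1$ and $b$ are both protected. Conditionally on the history through block $b-2$, Lemma 9 therefore gives $\mathbb E\tilde g_b=\Gamma_b$ up to negligible error, and
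$$\mathbb E\|\tilde g_b\|^2\le\mathcal P_0\sum_{W\subseteq\text{block }b}(V(W)^2+\ell)$$
for a known factor $\mathcal P_0\ge1$ of the form $\mathcal P$.

Set $\eta=\rho\kappa/(800\mathcal P_0)$. Apply the gradient ascent bound separately to odd and even blocks. For every $p^*$ with entries at least $\delta/J$, we obtain
$$\mathbb E\sum_b\langle p^*-p_b,\Gamma_b\rangle\le\frac{\mathcal P}\kappa+\kappa T+\frac{\rho\kappa}{800}\sum_WV(W)^2.\tag{9}$$

**The gain from active mode.** For a window $W$ of block $b$, let $X_W=\sum_W\langle r_s,y_s-y_s^{\rm ref}\rangle$. Let $I_W$ be its set of active rounds. Let $\mathcal E_b$ be the event that the mode is active at the end of block $b-1$. Active mode ends only at the start of a protected block, so when all windows are good there are three cases.

- *Block $b$ is unprotected.* The two processes agree on $W\setminus I_W$. If $I_W$ is empty, then $X_W=0$. Otherwise Lemmas 5(c) and 6 give $X_W\ge\frac\rho2V(I_W)-2\omega$.
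- *Block $b$ is protected and $\mathcal E_b$ fails.* The processes agree, so $X_W=0$.
- *Block $b$ is protected and $\mathcal E_b$ holds.* Lemma 5(c), used with $\zeta=2\rho$ and with $\zeta=\delta$, gives $X_W\ge-51\Lambda\rho V(W)-2\omega$.

Split the gain $\frac\rho2V(I_W)$ into two halves. The event $\mathcal E_b$ implies $c_b=0$ and is independent of $c_{b+1}$. Given $\mathcal E_b$, the third case has probability $q$, and otherwise $I_W=W$. Since $51\Lambda\rho q\le(1-q)\rho/4$, one half of the gain pays in expectation for the loss $51\Lambda\rho V(W)$.

The block is unprotected with probability $(1-q)^2\ge1/2$, independently of $\Theta_W$. Also $V(W)\le1/\kappa$. By Lemma 7, the other half of the gain has expectation at least
$$\frac{\rho\kappa}8\big(V(W)/5-\omega\big)_+^2\ \ge\ \frac{\rho\kappa}{400}V(W)^2-\kappa\omega^2.$$
This includes the case where $W$ starts in active mode, since then $I_W=W$.

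The terms $2\omega$ arise only in blocks during which the mode is active, and in the blocks immediately after them. Each switch accounts for at most $2/q$ such blocks in expectation, and a block has at most $\mathcal P$ windows. By Lemma 7, the expected number of switches is at most $\kappa\sum_W(2V(W)+\omega)$. These terms therefore total at most
$$\kappa\mathcal P\sum_W\big(\sqrt\ell\,V(W)+\ell\big)\le\frac{\rho\kappa}{800}\sum_WV(W)^2+\mathcal P\kappa T,$$
by the AM–GM inequality with a larger $\mathcal P$. Consequently
$$\sum_W\mathbb EX_W\ge\frac{\rho\kappa}{800}\sum_WV(W)^2-\mathcal P\kappa T-O(1).\tag{10}$$

The trend terms in (9) and (10) cancel. Since $1/\kappa+\kappa T\le2\sqrt T+nH$, the expected reward is at least
$$\sum_{t=1}^T\sum_jp_j^*\langle r_t,\bar y^j_{s(t)}\rangle-\mathcal P(\sqrt T+H),$$
where $s(t)$ is extended periodically to all rounds.

**Averaging the phase.** The vectors $\bar y^j_s$ do not depend on $\Phi$, while $\Phi$ makes each $s(t)$ uniform on $[D]$. The double sum thus has expectation $\langle R,\bar y\rangle$, where $\bar y=\sum_jp^*_jD^{-1}\sum_s\bar y_s^j$.

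Let $j^*$ maximize $\langle R,\bar x_j\rangle$. Let $p^*$ put mass $1-\delta$ on $j^*$ and spread the rest uniformly. The tail occupies at most a $\delta$ fraction of a run, so Lemma 5(a) gives $\|\bar y-\bar x_{j^*}\|\le12\Lambda\delta+4\delta\le\rho$. Since $\bar y-\bar x_{j^*}\in E$, the reward bound follows. The running time follows from Lemma 1. ∎

## Appendix B. Omitted Proofs for Sections 2–4

### B.1 Proof of Lemma 2

Fix $\tau$. By Filippov's selection lemma, each 0-schedule is induced by a measurable family of menu distributions. Mix these with the uniform distribution on probes, with weight $\beta$, and solve the resulting differential equation. By (2), the new schedule has depth at least $\beta/\Lambda$.

By Grönwall's inequality, its average differs from the original by $O(\beta)$. The implied constant depends on $\tau$ and $\Lambda$ but not on the starting memory. Hence $\lim_{\epsilon\downarrow0}\mathrm{val}_\epsilon(r)\ge\mathrm{val}_0(r)$, and the reverse inequality is immediate. The convergence is uniform because the functions are 1-Lipschitz.

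On a compact subset of the interior of EARD, $\mathrm{val}_0(r)-\langle r,x\rangle$ is bounded away from zero over unit $r\in E$. This gives the second claim. ∎

### B.2 Proof of Lemma 3

Let $\psi$ be $0$ on $[0,\lambda]$, $1$ on $[2\lambda,1]$, and linear between. Writing $w_i$ for the weight of item $i$ in memory, set
$$f_1=\lambda+(1-\lambda)\psi(w_2),\qquad f_2=1-(1-\lambda)\psi(w_1),\qquad f_j=1\quad(j\ge3).$$
Every menu contains an item $j\ge3$, so an item with score $\lambda$ is picked with probability at most $\lambda$.

Suppose $x\in\mathrm{IRD}(M(x))$ and $x_1\ge2\lambda$. Then $f_2=\lambda$, so $x_2\le\lambda$. This forces $f_1=\lambda$ and $x_1\le\lambda$, a contradiction.

Now consider the following schedule, from any memory.

1. Show $\{3,4,5\}$ for time $\ln(1/\lambda)$. Afterwards $w_1\le\lambda$.
2. Show $\{2,3,4\}$ for time 1. Here $f_2=1$, so afterwards $w_2\ge(1-e^{-1})/3>1/5$.
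3. Show $\{1,3,4\}$ for time $\ln(1/(10\lambda))$. Throughout, $w_2\ge2\lambda$ and $f_1=1$.

The choice distributions do not depend on the initial memory, so their time average lies in EARD. Its first coordinate tends to $1/6$ as $\lambda\to0$. ∎

### B.3 Proof of Theorem 2

We may assume that $\mathrm{val}_\epsilon$ is finite. The stored estimates have error at most $2\Lambda\delta$. Every edge is therefore an $\epsilon/4$-move, and every $3\epsilon/4$-move from a visited node to a net point is an edge. Steps 2 and 3 use at most $Q^2+Q$ windows.

**Rounding a schedule.** Fix a unit vector $r\in E$, and let $\beta=\epsilon/(8\Lambda)$. Take a long $\epsilon$-schedule from $w_0$ with average reward at least $\mathrm{val}_\epsilon(r)-o(1)$. Sample its memory at multiples of $-\ln(1-\alpha)$, obtaining points $\tilde w_i$.

The label $x_i$ of $(\tilde w_i,\tilde w_{i+1})$ is a weighted average of the schedule over one interval. By concavity, $\mathrm{dep}(x_i,M(\tilde w_i))\ge\epsilon-2\Lambda\delta$.

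Replace each $x_i$ by $x_i+\beta r$, which is still in $\Delta$. This moves each $\tilde w_i$ by at most $\beta$. Round the resulting points to the net, which changes each label by at most $2\delta$. Every new move has depth at least
$$\epsilon-2\Lambda\delta-(\beta+2\delta)-\Lambda(\beta+\delta)\ge3\epsilon/4.$$
We thus obtain a walk inside the chosen component.

In both continuous and discrete time, the average label equals the average memory up to $o(1)$. Sampling changes the average memory by at most $2\delta$. Hence the walk has average reward at least $\mathrm{val}_\epsilon(r)+\beta-4\delta-o(1)$. Decompose it into simple cycles and one simple path. As there are finitely many simple cycles, one of them has average reward at least $\mathrm{val}_\epsilon(r)+\beta-4\delta$.

**Fixing the length.** The lengths of the closed walks at $w_0$ shorter than $2Q$ have greatest common divisor equal to the period. To see this, compare the walks $w_0\to w\to w'\to w_0$ and $w_0\to w'\to w_0$, built from shortest paths, for each edge $(w,w')$. Their length differences sum, along any closed walk, to the length of that walk. By Schur's bound for the Frobenius problem, every multiple of the period from $4Q^2$ onward is then the length of a closed walk at $w_0$.

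Walk to the chosen cycle, repeat it, and return, with total length in $[m-5Q^2,m-4Q^2]$. Pad this walk to length $m$. At most $8Q^2\le\delta m$ of its moves lie outside the repetitions of the cycle. The best loop for $r$ therefore has average reward at least $\mathrm{val}_\epsilon(r)+\beta-6\delta$.

**Regret bound.** Passing to the net of directions loses a further $2\delta$. Since $\beta-8\delta\ge\rho$, homogeneity gives
$$\max_j\langle R,\bar x_j\rangle\ge\mathrm{val}_\epsilon(R)+\rho\|\Pi R\|\quad\text{for every }R.$$
Apply Theorem 1 to the remaining rounds, with $J,m,Q\le(\Lambda/\epsilon)^{Cn}$. Each earlier round changes the benchmark by at most 1. ∎

### B.4 Proof of Theorem 3

Let $Y=\Delta^{3\phi/4}$ and $\epsilon=\lambda/(40n)$. At memory $w$, the menu times of a distribution $x$ satisfy
$$\mu_i\le k\sigma^2\,\frac{x_i/g_i(w)}{\sum_jx_j/g_j(w)}.$$
We use this bound in two cases.

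- For any $w$, take $x\propto g(w)$. Then $\mu_i\le k\sigma^2/n\le1/2$. Explicitly, $x=w+\beta(\mathbf u-w)$ with $\beta=n\lambda/(1-\lambda+n\lambda)\ge\lambda$.
- For $w\in Y$, take $x=w$. Then $w_i/g_i\le1$ and $\sum_jw_j/g_j\ge(1/n+4\lambda/(3\phi))^{-1}$. Hence $\mu_i\le1/2+1/3$.

In both cases every entry of $x$ is at least $\lambda/n$. A perturbation of norm $2\epsilon$ therefore multiplies each menu time by at most $1.05/0.95<6/5$. By Lemma 1, $\mathrm{dep}(x,M(w))\ge2\epsilon$.

The first case leads from any memory into $Y$ in $O(1/(\alpha\lambda))$ moves. The second shows that every step of length at most $\alpha\epsilon$ from a point of $Y$ is an $\epsilon$-move. The same paths in continuous time show that $Y\subseteq\mathrm{EARD}$, which proves the last claim of the theorem.

The algorithm waits until it knows the memory to within $\delta/2$, and then walks quietly to $w_0=\mathbf u$, estimating scores at each node. Loop $j$ goes straight to the $j$th vertex of $Y$ in $m_0=\lceil1/(\alpha\epsilon)\rceil$ moves. It stays there for $\lceil4/\rho\rceil m_0$ moves and returns in $m_0$ moves. Its average label is within $\rho$ of that vertex.

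Using $\max_j(\Pi R)_j\ge\|\Pi R\|/n$, we get
$$\max_j\langle R,\bar x_j\rangle-\rho\|\Pi R\|\ \ge\ \max_{x\in\Delta^\phi}\langle R,x\rangle+\Big(\frac\phi{4n}-2\rho\Big)\|\Pi R\|.$$
The last term is nonnegative. Apply Theorem 1 with $J=n$ and $m=\mathrm{poly}(n,L,1/\lambda)$. ∎

## Appendix C. Omitted Proofs for Section 5

### C.1 Proof of Theorem 4

Let $h=-\ln\gamma$. By Definition 1, there is a memory $v_1$ from which every $(-\epsilon)$-schedule of duration $Th$ has average reward at most $\mathrm{val}_{-\epsilon}(r)+1/T$.

Run any algorithm from $v_1$, and put $y_t=p(K_t,M(v_t))$. Let $x(\cdot)$ equal $y_t$ on $[(t-1)h,th)$, and solve $\dot w=x-w$ from $v_1$. Then
$$v_t-w((t-1)h)=H^{-1}\sum_{s<t}\gamma^{t-1-s}(e_{i_s}-y_s).$$
By Azuma's inequality, with probability at least $1-1/T$ this has norm $O(\sqrt{n\log(nT)/H})$ for all $t$. Within each interval, $w$ moves by at most $2/H$.

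On this event, (2) and (3) show that $x(\cdot)$ is a $(-\epsilon)$-schedule. Thus $\sum_t\langle r,y_t\rangle\le T\,\mathrm{val}_{-\epsilon}(r)+1$. The complementary event adds at most 1 to the expectation.

Finally, if $x\notin\mathrm{EARD}^+$, then $\langle r,x\rangle>\mathrm{val}_{-\epsilon}(r)$ for some $\epsilon>0$ and some $r$. Shifting and scaling puts $r$ in $[0,1]^n$. ∎

### C.2 Proof of Theorem 5

Fix $r$. If $d(M(v),M'(v))\le\epsilon$ for all $v$, then
$$\mathrm{val}_0^{M'}\ge\mathrm{val}^M_\epsilon,\qquad \mathrm{val}^{+,M'}\le\mathrm{val}^M_{-2\epsilon}.$$
With Lemma 2, this shows that $\mathrm{val}^+(r)-\mathrm{val}_0(r)$ is upper semicontinuous in $M$. So the set where it is below $\beta/2$ is open.

We claim that for every open $O\subseteq\mathcal M$ and every $M\in O$,
$$\mathrm{val}^{+,M}(r)\le\sup_{M'\in O}\mathrm{val}_0^{M'}(r).\tag{11}$$
Choosing $M$ to nearly attain this supremum shows that our open set is dense. Intersecting over a finite $\beta/4$-net of unit vectors then proves the theorem.

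**An embedded path.** Fix a small $\epsilon>0$. Take an arbitrarily long $(-\epsilon)$-schedule from $\mathbf u$ with average reward at least $\mathrm{val}^+(r)-o(1)$. Mollify its memory path and contract it slightly toward $\mathbf u$. Then perturb it in $C^1$ to a smooth embedded arc $w(\cdot)$, which is possible in dimension $n-1\ge3$.

By concavity and continuity of depth, sufficiently small changes leave $x=w+\dot w$ in $\Delta$ with depth at least $-2\epsilon$. They also change the starting point and average reward arbitrarily little. The menu times $\mu_i(t)$ of $x(t)$ are then at most $1+\epsilon'$, where $\epsilon'\to0$ with $\epsilon$, independently of the duration.

**Making it feasible.** Put $s=1+2k\epsilon'$, with $\epsilon$ small enough that $s\le2$. Along the arc, multiply $f_i$ by $\max\{1,s\mu_i(t)\}$. These factors are Lipschitz on the arc. Extend them to Lipschitz functions on $\Delta$ with the same range. For small $\epsilon$, the resulting model $M'$ lies in $O$.

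The new menu times are $k\min\{s\mu_i,1\}/\sum_j\min\{s\mu_j,1\}$. The denominator is at least $k$. This is clear if $k$ of its terms equal 1. If exactly $h<k$ do, the denominator is at least
$$h+s\big(k-h(1+\epsilon')\big)\ge k+(s-1)-sk\epsilon'\ge k.$$
By Lemma 1, $x(\cdot)$ is a 0-schedule for $M'$.

**Reaching its start.** For scores in $[k/n,1]$, the menu times of $\mathbf u$ are at most $k/(k+1-k/n)<1$. A fixed ball around $\mathbf u$ therefore lies in EIRD for every model in $\mathcal M$. A constant schedule in this ball reaches the start of the arc from any memory, in a time depending only on $n$ and $k$. Letting the duration of the arc grow proves (11). ∎

### C.3 Proof of Theorem 6

(a) Draw all rewards independently and uniformly from $\{0,1\}$. Every algorithm earns $T/2$ on average. The better of $x$ and $x'$ earns $T/2+\frac12\mathbb E|\langle R,x-x'\rangle|$. Apply Khintchine's inequality.

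(b) Start at $\mathbf u$. Give reward $e_1$ for the first $\min\{T,\lfloor H/(4n)\rfloor\}$ rounds and zero afterwards. During these rounds every memory coordinate lies in $[3/(4n),5/(4n)]$. Scores thus differ by less than a factor of 2, and item 1 is picked with probability at most $2/3$. The benchmark earns at least $1-\phi\ge3/4$ per round.

(c) By the Gilbert–Varshamov bound, there is a family $\mathcal A$ of $2^{\Omega(n)}$ subsets of $\{2,\dots,n\}$, each of size $\lfloor n/2\rfloor$, whose uniform distributions $\mathbf u_A$ are pairwise at $\ell_1$ distance at least $1/2$. Let $w_A=(e_1+\mathbf u_A)/2$.

In model $M_A$, all scores other than $f_1$ equal $1/2$. The score $f_1$ equals 1 within $\ell_1$ distance $0.05$ of $w_A$, equals $1/2$ beyond distance $0.1$, and is linear in the distance between. Consider
$$x'=0.99w_A+0.01\mathbf u,\qquad x''=0.98w_A+0.015e_1+0.005\mathbf u.$$
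Both have all entries at least $0.005/n$. For large $n$, the menu times of $x'$ are at most $0.995$ at every memory, and those of $x''$ are at most $0.7$ wherever $f_1=1$. Both therefore have depth at least some $\epsilon=\Omega(1/n)$ at those memories.

From any start, holding $x'$ for a constant time brings the memory within $0.03$ of $w_A$. Holding $x''$ then keeps it within $0.04$ forever. Thus $x''\in\mathrm{EARD}_\epsilon$, and $x''_1\ge0.505$.

Give reward $e_1$ for $T'=\min\{T,\lfloor10^{-5}|\mathcal A|H\rfloor\}$ rounds and zero afterwards. Run the algorithm on the model with all scores $1/2$, where it earns at most $T'/2$. The balls of radius $0.1$ around the points $w_A$ are $0.05$ apart, and memory moves by at most $2/H$ per round. It therefore visits at most $1+40T'/H$ of them.

For large $n$, some ball is consequently visited with probability at most $10^{-3}$. Under the corresponding model $M_A$, play is identical until that ball is entered. The algorithm thus earns at most $0.501T'$, and its regret is at least $0.004T'$. ∎
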